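\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Price of Unpredictable Demand\\ in Infinite-Server Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Tasks with exponential durations must be dispatched on arrival to one of many infinite-server pools. Self-learning threshold policies are known to balance the load perfectly in the many-pool limit while the demand per pool stays between two consecutive integers. We determine how far this guarantee extends when the demand varies unpredictably in a known band $[\lambda_-,\lambda_+]$ with ratio $R=\lambda_+/\lambda_-$. Suppose that $R$ and $\lambda_+$ exceed a universal constant. If durations are unknown, then the optimal worst-case variance of the pool occupancies has order $\min\{R^2,\lambda_+\}$, and the threshold policy attains this order. If tasks reveal their durations on arrival, then the optimal variance and the optimal excess load of the fullest pool both have order $\log\min\{R,\lambda_+\}$. The lower bound rests on irregularities of distribution and needs only one drop in demand. We also prove that known durations allow perfect balance when $R\le1.1$ and $\lambda_-\ge200$, however many integers the band contains, whereas no policy maintains perfect balance when $R>8$ and $\lambda_+$ is large enough.
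\end{abstract}

\section{Introduction}

Suppose that a dispatcher spreads incoming tasks over $n$ server pools, each of which runs all of its tasks in parallel. The duration of a task does not depend on congestion, but its quality of service does, so the pools should hold nearly equal numbers of tasks. Tasks cannot be moved after they have been assigned. The dispatcher can therefore raise the occupancy of any pool, but it has to wait for occupancies to fall.

For a constant load $\lambda$ per pool this asymmetry is harmless. Goldsztajn, Borst, van Leeuwaarden, Mukherjee and Whiting \cite{source} showed that a threshold policy is \emph{fluid-optimal}: in a large system, almost every pool ends up with $\floor{\lambda}$ or $\ceil{\lambda}$ tasks. They also gave a rule that learns the threshold, and their simulations indicate that it follows a fluctuating demand closely. This was made rigorous in \cite{followup} for periods during which the load stays between two consecutive integers.

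A pool that holds hundreds of tasks leaves such an interval when the demand changes by one percent. We therefore ask how much balance \emph{any} policy can guarantee when the demand is only known to lie in a band $[\lambda_-,\lambda_+]$. We include dispatchers that are told the duration of each task on arrival, as they might be for a stored video or a scheduled call.

Such a dispatcher knows exactly when each of the present tasks will leave, and yet it cannot always keep the pools balanced. If the demand collapses at an unknown time $s$, then the later departures from each pool must be evenly spaced, since few new tasks are available to repair an imbalance. As $s$ grows, these departure times accumulate into a sequence whose initial segments must all be evenly spaced. The theory of irregularities of distribution says that this is impossible, and we show that this obstruction determines the optimal imbalance.

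\subsection{Main contributions}

We assume Poisson arrivals, exponential durations and an initially empty system. We let $n\to\infty$ and then take the worst case over time and over all demand profiles in the band. The \emph{variance} is the mean square deviation of the occupancies from the mean load, and the \emph{overload} is the excess of the fullest pool over the mean load. Let $R=\lambda_+/\lambda_-$. When $\min\{R,\lambda_+\}$ exceeds a universal constant, the optimal values are as follows, with universal implicit constants.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & Variance & Overload\\ \hline
Durations unknown & $\Theta(\min\{R^2,\lambda_+\})$ & $\lambda_+-\lambda_-+O(1)$\\
Durations known & $\Theta(\log\min\{R,\lambda_+\})$ & $\Theta(\log\min\{R,\lambda_+\})$
\end{tabular}
\end{center}

\begin{itemize}
\item Without durations, the self-learning threshold policy with parameter $\alpha\ge1/2$ has the optimal order of variance. Moreover, no such policy is fluid-optimal on a band with an integer in its interior (Theorems \ref{th:blindlower} and \ref{th:blindupper}).

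\item Our main result is the second row of the table (Theorems \ref{th:loglower} and \ref{th:logupper}). The lower bounds apply to every online policy, with unlimited memory and communication, and a single policy attains both upper bounds. In particular, for a fixed ratio $R$ the overload stays bounded as the load grows, whereas it is linear in the load under Join the Shortest Queue (JSQ).

\item With durations, exact fluid optimality extends to bands of unbounded width. It can be achieved when $R\le1.1$ and $\lambda_-\ge200$ (Theorem \ref{th:exact}). For each $R>8$, it cannot be achieved once $\lambda_+$ is large enough (Theorem \ref{th:eight}).
\end{itemize}

We leave the ratios between $1.1$ and $8$ open. The constants in the table have not been optimized, and those in the logarithmic lower bounds are very small.

\subsection{Related work}

For exponential durations that are hidden from the dispatcher, JSQ is stochastically optimal \cite{menich,sparaggis}. Its fluid and diffusion limits in the infinite-server model were derived in \cite{mukherjee} and matched by the threshold policy in \cite{source}. The work closest to ours is \cite{followup}, which proves that a learned threshold settles while the load stays between consecutive multiples of a tolerance $\Delta$. The occupancies are then asymptotically confined to a range of length $\Delta$, so this guarantee deteriorates linearly with the width of the band.

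Falling loads also appear in balls-into-bins processes with deletions. It is folklore that deleting half of the balls at random destroys a perfect balance; see \cite{bk}. Theorem \ref{th:blindlower} develops this observation. For two-choice allocation with random deletions and time-varying insertion probabilities bounded away from zero, \cite{berenbrink} bounds the gap between the maximum and the average load by $O(\log n)$. Our bounds do not depend on $n$ and identify the dependence on the band. The proof of Theorem \ref{th:blindupper} uses the hyperbolic cosine potential of \cite{ptw}.

Load balancing with known or predicted durations has been studied through competitive ratios \cite{azar,predictions}, which measure multiplicative losses. For additive imbalance, Antoniadis et al.\ \cite{antoniadis} showed that any finite set of intervals can be colored offline so that the color classes differ by at most one at every point. They also showed that an adversary who adapts the intervals to the decisions of an online algorithm can force unbounded imbalance. In our model the tasks are random, and the adversary only fixes their arrival rate in advance.

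The logarithmic lower bounds are relatives of the theorems of Roth \cite{roth} and Schmidt \cite{schmidt}, and we prove them with the Riesz products of Hal\'asz \cite{halasz}. Time serves as a second coordinate in a similar way in online interval discrepancy \cite{jks,bjss}. Theorem \ref{th:eight} compares the gaps of nested point sets, in the spirit of \cite{debruijn}. The upper bound uses a van der Corput point set with random digit shifts, whose properties are classical \cite{chen,matousek}. This set gives the order $\log\lambda_+$. Reducing it to $\log R$, and obtaining exact balance, require the reservation schemes that we introduce in Section \ref{sec:upper}.

\subsection{Outline of the paper}

Section \ref{sec:model} defines the model and the performance measures. Section \ref{sec:blind} treats policies that do not know the durations. Section \ref{sec:lower} contains the lower bounds for arbitrary policies, and Section \ref{sec:upper} constructs policies that use the durations. Appendices \ref{app:various} and \ref{app:limit} contain the more technical proofs.

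\section{Model and performance measures}
\label{sec:model}

Fix $0\le\lambda_-<\lambda_+$ and let
\[
R=\lambda_+/\lambda_-\in(1,\infty]\quad\text{and}\quad K=\min\{R,\lambda_+\}.
\]
A \emph{profile} is a measurable function $\lambda:[0,\infty)\to[\lambda_-,\lambda_+]$. There are $n$ initially empty pools, tasks arrive as a Poisson process of rate $n\lambda(t)$, and durations are independent and exponential with mean one. We identify a task with the pair $(a,d)$ of its arrival and departure times, and it is present at time $t$ if $a\le t<d$. Thus the tasks form a Poisson process with intensity $n\lambda(a)\e^{-(d-a)}$ on $\{0<a<d\}$.

Let $X_n(t,i)$ be the number of tasks in pool $i$, let $u_n(t)$ be the average of these numbers, and let $q_n(t,j)$ be the fraction of pools with at least $j$ tasks. Regardless of the dispatching decisions, the mean load is
\[
u(t)=E[u_n(t)]=\int_0^t\lambda(s)\e^{-(t-s)}ds,\qquad\dot u=\lambda-u.
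\]
In particular, $u\le\lambda_+$ and $\min\{u,\lambda_-\}$ is nondecreasing. The process $\e^t[u_n(t)-u(t)]$ is a martingale with variance $O(1/n)$ at each time, so Doob's inequality gives
\begin{equation}
\label{eq:lln}
\lim_{n\to\infty}E\Big[\sup_{t\le T}|u_n(t)-u(t)|^2\Big]=0\quad\text{for all}\quad T\ge0.
\end{equation}
Throughout, $I$ denotes a uniformly random pool, independent of everything else.

\subsection{Dispatching policies}

A \emph{policy} specifies, for each $n$, a measurable and possibly randomized rule that assigns each task to a pool on arrival. The rule may depend on the band but not on the profile. It may use the pairs $(a,d)$ of the current task and of all earlier tasks. A policy is \emph{blind} if it learns each departure time only when the departure occurs.

We construct the systems for all profiles on one probability space, by thinning the task process of the constant profile $\lambda_+$ and using the same randomization. If two profiles agree on $[0,s]$, then the two systems receive the same tasks and make the same assignments up to time $s$.

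JSQ is the blind policy that always selects a pool with the fewest tasks. The \emph{self-learning threshold policy} of \cite{source} is also blind. It has a parameter $\alpha\in(0,1)$ and a threshold $\ell$, which we start at zero. It selects a pool uniformly among those with fewer than $\ell$ tasks. If there are none, then it selects among those with exactly $\ell$ tasks, and failing that among all pools. The threshold then goes up by one if at least $n-1$ pools had more than $\ell$ tasks before the arrival, and goes down by one if at most $\alpha n$ pools had at least $\ell$ tasks.

\subsection{Performance measures}

The \emph{variance} and the \emph{overload} of a policy are
\begin{align*}
\V&=\sup_{\lambda,\,t}\ \limsup_{n\to\infty}E\big[(X_n(t,I)-u(t))^2\big],\\
\M&=\sup_{\lambda,\,T}\ \limsup_{n\to\infty}E\Big[\sup_{t\le T}\max_i\,(X_n(t,i)-u(t))\Big],
\end{align*}
where $\lambda$ ranges over all profiles. The perfectly balanced state with mean $x$ is given by $q^*(x,j)=\min\{1,(x-j+1)^+\}$. In this state every pool has $\floor{x}$ or $\ceil{x}$ tasks.

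\begin{definition}
\label{def:optimal}
A policy is \emph{fluid-optimal on the band} if there exists $t_0$ such that $q_n(t,j)\to q^*(u(t),j)$ in probability as $n\to\infty$, for all profiles, all $t\ge t_0$ and all $j\ge1$.
\end{definition}

All three criteria compare the occupancies with the current mean load $u(t)$. A policy is therefore not penalized for the unavoidable lag between $u$ and $\lambda$.

\section{Blind policies}
\label{sec:blind}

Section \ref{sub:blindlower} gives lower bounds for blind policies, and Section \ref{sub:blindupper} shows that existing policies match them. Here and in Section \ref{sec:lower}, the \emph{drop at time $s$} is the profile that equals $\lambda_+$ on $[0,s]$ and $\lambda_-$ afterwards.

\subsection{Lower bounds}
\label{sub:blindlower}

\begin{theorem}
\label{th:blindlower}
Every blind policy has the following properties.
\begin{enumerate}
\item[(a)] $\M\ge\ceil{\lambda_+}-\lambda_-$. If $(\lambda_-,\lambda_+)$ contains an integer, then the policy is not fluid-optimal on the band.
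\item[(b)] If $\mu=\min\{R,\sqrt{\lambda_+}\}\ge512$, then $\V\ge(\mu/512)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the drop at time $s$. Given the history observed up to $s$, the tasks present at $s$ survive until $t>s$ independently with probability $\e^{-(t-s)}$.

For (a), let $k=\ceil{\lambda_+}$ and choose $s$ with $u(s)>k-1$. At time $s$ we can form at least $n[u_n(s)-k+1]/k$ disjoint groups of $k$ tasks, each within one pool. Each group survives until $t$ with probability $\e^{-k(t-s)}$. Hence, for each $t>s$, the quantity
\[
\sum_{j\ge k}q_n(t,j)=\frac1n\sum_i(X_n(t,i)-k+1)^+
\]
exceeds a positive constant with probability tending to one. Thus $\M\ge k-u(t)$, and $u(t)\to\lambda_-$ as $t\to\infty$. If $(\lambda_-,\lambda_+)$ contains an integer, then $u(t)<k-1$ for large $t$. Fluid optimality would then force the displayed quantity, which equals $u_n(t)-\sum_{j=1}^{k-1}q_n(t,j)$, to vanish.

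For (b), choose $s$ with $k=\floor{u(s)}\ge\lambda_+/2$. Let $h=\mu^2/(256\lambda_+)\le1/256$ and $p=\e^{-h}$. Then
\[
u(s+h)\le kp+1+\lambda_-h\le kp+1+\mu/256.
\]
The function $\varphi(j)=E[(\mathrm{Bin}(j,p)-kp)^+]$ is convex and nondecreasing, so Jensen's inequality yields $E[\varphi(X_n(s,I))]\ge\varphi(k)$. The variance of $\mathrm{Bin}(k,p)$ is $\sigma^2\ge\lambda_+h/4=(\mu/32)^2$, and its fourth central moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. By H\"older's inequality its mean absolute deviation is at least $\sigma/2$, and so $\varphi(k)\ge\mu/128$. Counting only the tasks that survive from time $s$, we obtain
\[
E\big[(X_n(s+h,I)-u(s+h))^+\big]\ge\frac{\mu}{128}-1-\frac{\mu}{256}\ge\frac{\mu}{512}.\qedhere
\]
\end{proof}

The profiles in this proof do not depend on the policy, so even an exact forecast of the demand would not help a blind dispatcher.

\subsection{Order optimality of the threshold policy}
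\label{sub:blindupper}

The next lemma is deterministic, and we will use it again in Section \ref{sec:upper}.

\begin{lemma}
\label{lem:jsq}
Let tasks with arbitrary arrival and departure times be assigned by JSQ to initially empty pools, with occupancies $x_i(t)$ and average $\bar x(t)$. Then
\[
\frac1n\sum_i(x_i(t)-k)^+\le\sup_{s\le t}\,(\bar x(s)-k)^+\quad\text{for all integers}\quad k\ge0.
\]
In particular, $\max_ix_i(t)\le\ceil{\sup_{s\le t}\bar x(s)}$.
\end{lemma}

\begin{proof}
The left-hand side increases only when a task joins a pool with at least $k$ tasks. At such a time $s$ all pools have at least $k$ tasks, so the left-hand side equals $\bar x(s)-k$.
\end{proof}

\begin{theorem}
\label{th:blindupper}
JSQ has $\M\le\lambda_+-\lambda_-+1$. If $\lambda_+\ge1$, then JSQ and the self-learning threshold policy with any fixed $\alpha\in[1/2,1)$ have $\V\le48^2\min\{R^2,\lambda_+\}$.
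\end{theorem}

The first claim follows from Lemma \ref{lem:jsq} and \eqref{eq:lln}, because $u(t)\ge\min\{u(s),\lambda_-\}$ for $s\le t$. The second claim is proved in Appendix \ref{app:various}.

\section{Lower bounds for arbitrary policies}
\label{sec:lower}

From now on the dispatcher may use the durations. In Section \ref{sub:log} we prove the logarithmic lower bounds. In Section \ref{sub:eight} we use a different argument to rule out perfect balance at moderate values of $R$.

\subsection{Logarithmic imbalance}
\label{sub:log}

We need a version of Hal\'asz's estimate \cite{halasz} for point sets of random size. Integrals without limits are taken over the unit square.

\begin{lemma}
\label{lem:riesz}
Let $m\ge1$ be an integer and let $\mathcal P\subset[0,1)^2$ be a random finite set with $E|\mathcal P|=N=2^{m-1}$. Define
\[
D(x,y)=\big|\mathcal P\cap([0,x]\times[0,y))\big|-Nxy.
\]
There exist functions $f_0,\dots,f_m:[0,1)^2\to\{-1,1\}$, determined by $\mathcal P$, such that $\Psi_z=\prod_{k=0}^m(1+zf_k)$ has the following properties for all complex $z$ with $0<|z|\le1/21$.
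\begin{enumerate}
\item[(a)] The integral of $\Psi_z-1$ in either variable is zero when the other variable is fixed.
\item[(b)] $\displaystyle\mathrm{Re}\Big(\frac1z\,E\int D\,(\Psi_z-1)\Big)\ge\frac{m+1}{128}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Haar function of a dyadic interval equals $-1$ on its left half and $1$ on its right half. For a dyadic rectangle $Q$ of area $|Q|$, let $\chi_Q$ be the product of the Haar functions of its sides. A point of $\mathcal P$ contributes between $0$ and $|Q|/4$ to $\int D\chi_Q$, and it contributes nothing if it lies outside $Q$. The term $-Nxy$ contributes $-N|Q|^2/16$.

Let $f_k=\sum_Q\pm\chi_Q$, where the sum is over the $2^m$ dyadic rectangles of size $2^{-k}\times2^{k-m}$ and each sign is that of $\int D\chi_Q$. At least $2^m-|\mathcal P|$ of these rectangles are empty, so
\[
E\int Df_k\ge(2^m-N)\frac{N4^{-m}}{16}=\frac1{64}.
\]
If $k_1<\dots<k_j$, then $f_{k_1}\cdots f_{k_j}$ equals $\pm\chi_Q$ on each dyadic rectangle $Q$ of size $2^{-k_j}\times2^{k_1-m}$. This proves (a). With $g=k_j-k_1$, it also gives
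\[
E\Big|\int Df_{k_1}\cdots f_{k_j}\Big|\le\Big(\frac N4+\frac N{16}\Big)2^{-m-g}=\frac5{32}\,2^{-g}.
\]
Expand $\Psi_z-1$ and group the terms of degree at least two according to $k_1$ and $g$. Their total contribution to $E\int D(\Psi_z-1)$ has modulus at most
\[
\frac{5(m+1)}{32}|z|^2\sum_{g\ge1}(1+|z|)^{g-1}2^{-g}=\frac{5(m+1)|z|^2}{32(1-|z|)}\le\frac{(m+1)|z|}{128}.
\]
Together with the bound for the $m+1$ linear terms, this proves (b).
\end{proof}

\begin{theorem}
\label{th:loglower}
There exists a universal constant $C$ such that, if $K\ge C$, then every policy has
\[
\V\ge\frac{\log K}{C}\quad\text{and}\quad\M\ge\frac{\log K}{C}.
\]
Both bounds hold even if the profiles are restricted to single drops at times in $[t_0,t_0+1]$, for any given $t_0\ge0$.
\end{theorem}

\begin{proof}
Assume that $K\ge49$ and let $N=2^{m-1}$ be the largest power of two that does not exceed $\sqrt K/7$. Define $h$ by
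\[
N=\lambda_+(1-\e^{-1})(1-\e^{-h}).
\]
The right-hand side is at least $\lambda_+h/3$ for $h\in[0,1]$. Hence $h$ exists and satisfies $h\le3N/\lambda_+\le1$. Let $t_1=t_0+1$ and $t_2=t_1+h$. For $x,y\in[0,1]$, define a drop time $s(x)\in[t_0,t_1]$ and an observation time $t(y)\in[t_1,t_2]$ by
\[
\e^{s(x)}=\e^{t_0}+x(\e^{t_1}-\e^{t_0}),\qquad\e^{-t(y)}=\e^{-t_2}+y(\e^{-t_1}-\e^{-t_2}).
\]
Under the constant profile $\lambda_+$, the points $(x,y)$ for which $(s(x),t(y))$ is a task have uniform intensity $nN$. Let $\mathcal P$ consist of the points whose tasks are assigned to pool $I$. Every task is assigned to exactly one pool, so the mean measure of $\mathcal P$ is $N$ times Lebesgue measure, whatever the policy. Take $D$ and $\Psi_z$ from Lemma \ref{lem:riesz}.

Let $Z_n(x,y)$ be the value of $X_n(t(y),I)-u(t(y))$ under the drop at time $s(x)$. The occupancy of pool $I$ at $t(y)$ equals its occupancy at $t_2$, plus its departures in $(t(y),t_2]$, minus its arrivals in that interval. The occupancy at $t_2$ does not depend on $y$. We divide the departures according to their arrival time $a$.
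\begin{itemize}
\item The number with $a\le t_0$ does not depend on $x$.
\item The number with $t_0<a\le s(x)$ is $|\mathcal P\cap([0,x]\times[0,y))|$, because the system agrees with the constant-profile system up to time $s(x)$.
\item The number with $a>s(x)$ has mean at most $\lambda_-h$.
\end{itemize}
The number of arrivals also has mean at most $\lambda_-h$. After subtracting the means, we obtain random functions $F$, $G$ and $\mathcal E$ such that
\[
Z_n(x,y)=D(x,y)+F(x)+G(y)+\mathcal E(x,y),\qquad E|\mathcal E(x,y)|\le4\lambda_-h\le\frac{12N}{R}.
\]
By Lemma \ref{lem:riesz}(a), $F$ and $G$ are orthogonal to $\Psi_z-1$. Since $|\Psi_z-1|\le2^{m+1}=4N$,
\begin{equation}
\label{eq:transfer}
\Big|E\int Z_n(\Psi_z-1)-E\int D(\Psi_z-1)\Big|\le\frac{48N^2}{R}\le1.
\end{equation}

First take $z=1/21$. Then $\Psi_z(x,\cdot)$ is a probability density for each $x$. As $E[Z_n(x,y)]=0$, Lemma \ref{lem:riesz}(b) and \eqref{eq:transfer} give
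\begin{equation}
\label{eq:peak}
\int_0^1E\Big[\sup_yZ_n(x,y)\Big]dx\ge E\int Z_n\Psi_z\ge\frac{m+1}{2688}-1.
\end{equation}
Next take the imaginary value $z=\mathrm i/(21\sqrt{m+1})$, for which $|\Psi_z|=(1+|z|^2)^{(m+1)/2}\le2$. Taking imaginary parts in \eqref{eq:transfer}, we get
\begin{equation}
\label{eq:mad}
2\int E|Z_n|\ge\frac{\sqrt{m+1}}{2688}-1.
\end{equation}

The integrands on the left of \eqref{eq:peak} and \eqref{eq:mad} are at most $\lambda_+t_2$ and $2\lambda_+$ for all $n$. By the reverse Fatou lemma, both inequalities remain true when the integrands are replaced by their limits superior. The first limit is at most $\M$ and the second is at most $\sqrt\V$. Since $2^{m+1}>2\sqrt K/7$, the theorem follows.
\end{proof}

Inequalities \eqref{eq:peak} and \eqref{eq:mad} hold for every $n$. Also, \eqref{eq:peak} concerns a uniformly random pool, so the logarithmic peak occurs on average over the pools and not just at the fullest one.

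\subsection{Loss of perfect balance}
\label{sub:eight}

Under perfect balance, every pool must lose a task each time the mean load falls from one integer to the next. This bounds the gaps between the departures from a pool. We show that these bounds cannot hold for two demand histories at once.

\begin{theorem}
\label{th:eight}
For each $R\in(8,\infty]$ there exists $\lambda_R$ such that no policy is fluid-optimal on a band with ratio $R$ and $\lambda_+\ge\lambda_R$.
\end{theorem}

\begin{proof}
Let $r=1/R<1/8$ and suppose that fluid-optimal policies exist along a sequence $\lambda_+\to\infty$. Fix $\varepsilon>0$ and $H>2$, and let $o(1)$ refer to this sequence. For each $\lambda_+$, choose $t_1\ge\max\{t_0,\lambda_+\}$, with $t_0$ as in Definition \ref{def:optimal}, and let $s=t_1-\log(3/2)$.

We compare two histories on $[0,t_1]$. History 1 is the constant profile $\lambda_+$ and history 2 is the drop at time $s$. In history $j$ we have $u(t_1)/\lambda_+=\nu_j+o(1)$, where
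\[
\nu_1=1\quad\text{and}\quad\nu_2=(2+r)/3.
\]
Write later times as $t_1+z/\lambda_+$. Let $S_j$ be the set of $z\in(0,H]$ at which pool $I$ loses a task that arrived by time $t_1$ in history $j$. This set does not depend on the profile after $t_1$. The tasks that arrived by time $s$ give a common subset $S_0$ of $S_1$ and $S_2$. For all $n$,
\begin{equation}
\label{eq:sizes}
E|S_1\setminus S_0|=H/3+o(1)\quad\text{and}\quad E|S_2|=\nu_2H+o(1).
\end{equation}

Fix $j\in\{1,2\}$ and $2\le z_1<z_2\le H$ with $(\nu_j-r)(z_2-z_1)>1$. We claim that
\begin{equation}
\label{eq:hit}
\limsup_{n\to\infty}P\big(S_j\cap(z_1,z_2]=\emptyset\big)=o(1).
\end{equation}
Continue history $j$ with demand $\lambda_+$ for $z\le b$ and $\lambda_-$ for $z>b$, where $b\in[0,2]$. Since $\dot u=\lambda-u$, we have, uniformly in $b$ and $z\in[2,H]$,
\[
u(t_1+z/\lambda_+)=u(t_1)+(1-r)b-(\nu_j-r)z+o(1).
\]
The left-hand side is continuous in $b$, and $2(1-r)>1$. For large $\lambda_+$ we may thus choose $b$ so that the mean load is an integer $k$ at $z_1$, and it is then less than $k-1$ at $z_2$. By fluid optimality, pool $I$ has $k$ tasks at $z_1$ and at most $k-1$ tasks at $z_2$, with probability tending to one as $n\to\infty$. In that case it has a departure in $(z_1,z_2]$. The expected number of its tasks that both arrive and depart while $z\in(0,H]$ is at most $H^2/\lambda_+$. This proves \eqref{eq:hit}.

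Apply \eqref{eq:hit} to the finitely many such intervals with endpoints on a sufficiently fine grid. We obtain events $\mathcal G_n$, with $\liminf_nP(\mathcal G_n)=1-o(1)$, on which every subinterval of $(2,H)$ that avoids $S_j$ has length at most $(1+\varepsilon)/(\nu_j-r)$. This bound equals $l=(1+\varepsilon)/(1-r)$ for $j=1$ and $3l/2$ for $j=2$.

The set $S_0$ cuts $(2,H)$ into gaps. On $\mathcal G_n$, a gap of length $\gamma l$ contains at least $\ceil{\gamma}-1$ points of $S_1$, and $S_2$ cuts it into at least $\ceil{2\gamma/3}$ pieces. Moreover,
\[
\gamma\le\tfrac12(\ceil{\gamma}-1)+\ceil{2\gamma/3}\quad\text{for all}\quad\gamma>0.
\]
Indeed, the right-hand side equals $1$, $3/2$, $5/2$ and $3$ on $(0,1]$, $(1,3/2]$, $(3/2,2]$ and $(2,3]$, and it is at least $7\gamma/6-1/2\ge\gamma$ for $\gamma\ge3$. Summing over the gaps gives
\[
(H-2)/l\le\tfrac12|S_1\setminus S_0|+|S_2|+1\quad\text{on}\quad\mathcal G_n.
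\]
Take expectations and use \eqref{eq:sizes}. Letting $n\to\infty$, $\lambda_+\to\infty$, $H\to\infty$ and $\varepsilon\to0$, in this order, we find that $1-r\le1/6+(2+r)/3$. This means that $r\ge1/8$, which is a contradiction.
\end{proof}

\section{Reservation policies}
\label{sec:upper}

Our policies keep, for each pool, a random list of the time intervals during which it should host a task. In a large system there are enough tasks to fill almost all of these reservations, and the remaining tasks are dispatched by JSQ. Section \ref{sub:plans} reduces the analysis to the design of the list for one pool. Sections \ref{sub:exact} and \ref{sub:logupper} give the designs.

\subsection{Plans}
\label{sub:plans}

A \emph{reservation} is a pair $(a,d)$ with $0<a<d$. It starts at $a$, ends at $d$, and is active at time $t$ if $a\le t<d$.

\begin{definition}
\label{def:plan}
A \emph{plan} is a measurable rule that produces a collection of reservations from a profile and a random seed. Let $Y(t)$ be the number of active reservations and let $w(t)=u(t)-E[Y(t)]$. We require the following for all profiles.
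\begin{enumerate}
\item[(P1)] The reservations that start by time $t$ are determined by the seed and by the profile on $[0,t]$.
\item[(P2)] The mean measure of the reservations has a density bounded by $\lambda(a)\e^{-(d-a)}$.
\item[(P3)] The unreserved load $w$ is nondecreasing.
\item[(P4)] Almost surely, at most $100$ reservations start in any interval of length $\delta_0$, where $\delta_0>0$ depends on neither the profile nor the seed.
\end{enumerate}
\end{definition}

Property (P2) says that the reservations do not exceed the supply of tasks. Property (P3) allows JSQ to balance the other tasks, by Lemma \ref{lem:jsq}.

A plan defines a policy as follows. Divide time into slots $(j\delta,(j+1)\delta]$ of length $\delta=n^{-1/4}$. On each slot, let $\hat\lambda$ be the number of arrivals in the preceding slot, divided by $n\delta$ and projected onto the band. On the first slot let $\hat\lambda=\lambda_-$. The dispatcher runs one copy of the plan for each pool, with profile $\hat\lambda$ and independent seeds. By (P1), it knows at the beginning of a slot which reservations start in it. The \emph{cell} of a task or reservation $(a,d)$ is the pair of slots that contain $a$ and $d$. Tasks are dispatched by the following rule.
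\begin{itemize}
\item If there is an unfilled reservation in the cell of the task, then the task fills one such reservation and joins the corresponding pool. We call the task \emph{booked}.
\item Otherwise the task is a \emph{walk-in}, and it joins a pool with the fewest walk-ins.
\end{itemize}
This policy never observes the profile. The next result is proved in Appendix \ref{app:limit}.

\begin{proposition}
\label{prop:plans}
The policy defined by a plan has the following properties.
\begin{enumerate}
\item[(a)] If $\mathrm{Var}(Y(t))\le b^2$ for all profiles and times, where $b\ge0$, then $\V\le(b+1)^2$.
\item[(b)] If $Y(t)-E[Y(t)]\le b$ almost surely for all profiles and times, then $\M\le b+101$.
\item[(c)] Suppose that, for all profiles and $t\ge1$, we have $|Y(t)-E[Y(t)]|<1$ almost surely and at least one of $E[Y(t)]$ and $w(t)$ is an integer. Then the policy is fluid-optimal on the band, with $t_0=1$.
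\end{enumerate}
\end{proposition}

\subsection{Perfect balance}
\label{sub:exact}

Our first device, which we call a \emph{buffer}, schedules departures from a pool at a fixed rate $c$. The number of active reservations can then be lowered at any speed up to $c$, simply by postponing the start of new ones.

\begin{lemma}
\label{lem:buffer}
Let $c,\eta,\kappa>0$ and $0<l_1\le l_2$ satisfy
\begin{equation}
\label{eq:supply}
(2+\kappa)c\le\lambda_-\min\{l_1\e^{-l_1},l_2\e^{-l_2}\}.
\end{equation}
Let $v$ be a Lipschitz function with $v(t)=ct$ on $[0,\eta]$, and with $l_1\le v/c\le l_2$ and $-c\le\dot v\le\kappa c$ almost everywhere on $[\eta,\infty)$. Then there is a random collection of reservations with the following properties.
\begin{enumerate}
\item[(a)] Those that start by time $t$ are determined by a seed and by $v$ on $[0,t]$. At most two start in any interval shorter than $1/[(1+\kappa)c]$.
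\item[(b)] The number that are active at time $t$ is $\floor{v(t)}$ or $\ceil{v(t)}$, and has mean $v(t)$.
\item[(c)] The mean measure has a density bounded by $\lambda_-\e^{-(d-a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $A(t)=v(t)+c(t-\eta)^+$ satisfies $0\le\dot A\le(1+\kappa)c$. Let $\phi$ and $\xi$ be independent and uniform on $(0,1)$. For each integer $k\ge0$, define
\[
a_k=\inf\{t:A(t)\ge k+\phi\},\qquad d_k=\eta+\frac{k+\phi}{c},\qquad b_k=(1-\xi)a_k+\xi d_k.
\]
Then $d_k-a_k=v(\max\{a_k,\eta\})/c\in[l_1,l_2]$. We make the two reservations $(a_k,b_k)$ and $(b_k,d_k)$, both of which are known at time $a_k$. Consecutive terms of each of the three sequences are at least $1/[(1+\kappa)c]$ apart, which proves (a).

One reservation of the $k$th pair is active at $t$ precisely when $k+\phi$ lies in the interval $(c(t-\eta)^+,A(t)]$. This interval has length $v(t)$, which proves (b).

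Given $\phi$, the length of either reservation is uniform on $(0,d_k-a_k)$. Its density at $s$ is thus at most $1/\max\{s,l_1\}$, and it vanishes for $s>l_2$. The times $a_k$ have intensity $\dot A\le(1+\kappa)c$ and the times $d_k$ have intensity at most $c$. Hence the mean measure has density at most $(2+\kappa)c/\max\{s,l_1\}$ when $s=d-a\le l_2$, and zero otherwise. Since $s\e^{-s}$ is unimodal, \eqref{eq:supply} gives (c).
\end{proof}

The random cut at $b_k$ is needed for (c). Without it, the length of a reservation would be a function of its starting time, and there would be too few tasks of that length.

\begin{theorem}
\label{th:exact}
If $\lambda_-\ge200$ and $R\le1.1$, then there is a policy that is fluid-optimal on the band, with $t_0=1$.
\end{theorem}

\begin{proof}
Let $c=\lambda_-/10\ge20$, $\eta=\ceil{0.55c}/c\in[0.55,0.6]$ and $k=\floor{\lambda_-}$. The plan consists of one buffer, with
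\[
v(t)=c\min\{t,\eta\}+(u(t)-k)^+.
\]
On $[0,\eta]$ we have $u\le0.66\lambda_-<k$, so $v(t)=ct$ there. Since $\lambda_+-\lambda_-\le c$ and $\lambda_+-k\le1.05c$, the function $v$ satisfies the conditions of Lemma \ref{lem:buffer} with $\kappa=1.05$, $l_1=0.55$ and $l_2=1.65$. Condition \eqref{eq:supply} holds because $(2+\kappa)c=0.305\lambda_-$, while $l_1\e^{-l_1}$ and $l_2\e^{-l_2}$ both exceed $0.316$. The lemma gives (P1), (P2) and (P4).

The unreserved load is $w(t)=\min\{u(t),k\}-c\min\{t,\eta\}$. It is nondecreasing on $[0,\eta]$, where $\dot u\ge0.34\lambda_->c$, and also afterwards, since $k\le\lambda_-$. Thus (P3) holds.

Finally, let $t\ge1$. If $u(t)\le k$, then $E[Y(t)]=c\eta$ is an integer. Otherwise $w(t)=k-c\eta$ is an integer. The result follows from Lemma \ref{lem:buffer}(b) and Proposition \ref{prop:plans}(c).
\end{proof}

\subsection{Logarithmic imbalance for every band}
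\label{sub:logupper}

For wider bands we need a point set with low discrepancy. Let $L(x)=\log_2(2+x)$. The following lemma is a version of classical results \cite{chen,matousek}, and we include a proof in Appendix \ref{app:various}.

\begin{lemma}
\label{lem:net}
There is a random set $\Pi\subset(0,\infty)^2$, whose mean measure is Lebesgue measure, with the following property. For a rectangle $B=(x_1,x_2]\times[y_1,y_2)\subset[0,\infty)^2$ of area $|B|$, let $D(B)=|\Pi\cap B|-|B|$. Then
\[
|D(B)|\le32L(|B|)\quad\text{and}\quad E[D(B)^2]\le32^2L(|B|),
\]
where the first bound holds almost surely for all $B$ at once.
\end{lemma}

Given a rate $\rho$ with $0\le\rho\le\lambda_+$, let $\Lambda(t)=\int_0^t\rho(s)\e^sds$. For each $(x,y)\in\Pi$, define
\[
a=\inf\{t:\Lambda(t)\ge x\}\quad\text{and}\quad d=-\log y,
\]
and make the reservation $(a,d)$ if $a<d$. We call this collection the \emph{net} with rate $\rho$. Its mean measure has density $\rho(a)\e^{-(d-a)}$, and the reservations that start by time $t$ depend on $\rho$ only through its values on $[0,t]$.

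The reservations that are active at time $t$ correspond to the points in
\[
B_t=(0,\Lambda(t)]\times[0,\e^{-t}),\qquad|B_t|=\int_0^t\rho(s)\e^{-(t-s)}ds\le\lambda_+.
\]
For $s<t$, both $B_t\setminus B_s$ and $B_s\setminus B_t$ are rectangles of area at most $\lambda_+(t-s)$. Writing $D_t=D(B_t)$, we conclude that $\lambda_+|t-s|\le H$ implies
\begin{equation}
\label{eq:increments}
|D_t-D_s|\le64L(H)\quad\text{and}\quad E[(D_t-D_s)^2]\le64^2L(H).
\end{equation}
The reservations that start in $(s,t]$ come from a rectangle of area at most $\lambda_+(\e^{t-s}-1)$. When this area is at most one, their number is at most $52$.

The net alone gives an imbalance of order $\log\lambda_+$. However, \eqref{eq:increments} shows that most of its error changes slowly when $\lambda_+$ is much larger than $R$. We cancel that part with a buffer, which draws on the guaranteed demand $\lambda_-$.

\begin{theorem}
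\label{th:logupper}
There exists a universal constant $C$ such that, for every band, there is a policy with
\[
\V\le C\log(2+K)\quad\text{and}\quad\M\le C\log(2+K).
\]
\end{theorem}

\begin{proof}
The function $x/L(x)$ is increasing. Define $H$ by $H/L(H)=2048R^3$, with $H=\infty$ if $R=\infty$. Since $L(H)\le2\sqrt H$, we have $H\le(4096R^3)^2$. By Proposition \ref{prop:plans}, it therefore suffices to find a plan for which $|Y(t)-E[Y(t)]|$ and $\mathrm{Var}(Y(t))$ are bounded by a universal multiple of $L(\min\{H,\lambda_+\})$.

If $\lambda_+\le H$, then we take the net with rate $\lambda$. This is a plan with $w=0$, and Lemma \ref{lem:net} gives the required bounds.

Suppose that $\lambda_+>H$, so that $R<\infty$, and let
\[
\eta=\frac1{2R},\qquad c=\frac{\lambda_-\eta}{8}=\frac{\lambda_+}{16R^2},\qquad\omega=\frac{H}{\lambda_+}.
\]
Take the net with rate $\rho=0$ on $[0,\eta]$ and $\rho=\lambda-\lambda_-$ afterwards. Set $D_s=0$ for $s<0$ and define
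\[
\psi(t)=\frac1\omega\int_{t-\omega}^tD_s\,ds\quad\text{and}\quad v(t)=c\min\{t,\eta\}-\psi(t).
\]
Then $\psi=0$ on $[0,\eta]$ and $E[\psi(t)]=0$ for all $t$. By Lemma \ref{lem:net} and \eqref{eq:increments},
\[
|\psi|\le32L(\lambda_+)\le\frac{\lambda_+}{64R^3}=\frac{c\eta}{2}\quad\text{and}\quad|\dot\psi|\le\frac{64L(H)}{\omega}=\frac{\lambda_+}{32R^3}\le\frac c2.
\]
Hence $v$ satisfies the conditions of Lemma \ref{lem:buffer} with $\kappa=1/2$, $l_1=\eta/2$ and $l_2=3\eta/2<1$. Condition \eqref{eq:supply} holds because $5/16<\e^{-1/4}/2$. Our plan is the union of the net and the buffer for $v$, where the seed of the buffer is independent of $\Pi$.

Properties (P1) and (P4) are inherited from the two parts. Applying Lemma \ref{lem:buffer}(c) conditionally on $\Pi$, we see that the mean measure has density at most $[\rho(a)+\lambda_-]\e^{-(d-a)}$, which gives (P2). For (P3), note that
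\[
w(t)=u(t)-|B_t|-c\min\{t,\eta\}.
\]
On $[0,\eta]$ we have $u\le\lambda_+\eta=\lambda_-/2$, and thus $\dot w\ge\lambda_-/2-c>0$. After time $\eta$, the function $g(t)=u(t)-|B_t|$ solves $\dot g=\lambda_--g$ with $g(\eta)\le\lambda_-/2$, so it is increasing.

Finally, Lemma \ref{lem:buffer}(b) shows that $Y(t)-E[Y(t)]$ differs by less than one from
\[
D_t-\psi(t)=\frac1\omega\int_{t-\omega}^t(D_t-D_s)\,ds.
\]
By \eqref{eq:increments}, this quantity has absolute value at most $64L(H)$ and second moment at most $64^2L(H)$.
\end{proof}

\begin{remark}
The dispatcher in Theorems \ref{th:exact} and \ref{th:logupper} needs no messages from the pools, since it knows every departure time. It does have to store the reservations and the departure times, so it uses more memory than the two tokens per pool of \cite{source}.
\end{remark}

\begin{appendices}

\section{Proofs of auxiliary results}
\label{app:various}

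\begin{proof}[Proof of the variance bound in Theorem \ref{th:blindupper}]
Fix a profile and a time $T$. The constants in $O(\cdot)$ may depend on everything except $n$. We first record two facts about the threshold policy, for $n$ such that $(1-\alpha)n\ge2$.

First, some pool always has at most $\ell$ tasks. This follows by induction over the arrivals. If the threshold goes up, then the pool that received the task qualifies. Otherwise, at least two pools were at or below the new threshold before the arrival. Tasks therefore only join pools with at most $\ell$ tasks. The threshold rises to $j$ only when $n-1$ pools have at least $j$ tasks, so
\begin{equation}
\label{eq:bounded}
\max_iX_n(t,i)\le2\sup_{s\le t}u_n(s)+1.
\end{equation}
By Lemma \ref{lem:jsq}, this also holds for JSQ.

Second, call a state \emph{exceptional} if at most $\alpha n$ pools have at least $\ell$ tasks. Each arrival in such a state lowers the threshold. Between a decrease from $j$ to $j-1$ and the preceding increase from $j-1$ to $j$, there are at least $(1-\alpha)n-1$ departures from pools with exactly $j$ tasks. These sets of departures are disjoint for different decreases. The expected number of decreases in $[0,T]$ is thus $O(1)$, and hence
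\begin{equation}
\label{eq:exceptional}
E\int_0^T\lambda(t)\mathbf 1\{\text{the state at $t$ is exceptional}\}\,dt=O(1/n).
\end{equation}
In any other state, the occupancy of the selected pool is distributed as that of a uniform choice among the $k$ least loaded pools, for some $k\le n/2$. JSQ always has this property, with $k=1$.

Let $\beta=1/(24\min\{R,\sqrt{\lambda_+}\})$, $y_i=\beta[X_n(t,i)-u_n(t)]$ and $\Phi=\av{\cosh y}$, where brackets denote the average over the pools. Let $m$ be a median of the $y_i$. We claim that
\begin{equation}
\label{eq:median}
\Delta:=\av{|\sinh y-\sinh m|}\ge(\Phi-1)/3.
\end{equation}
By symmetry we may assume that $m\ge0$. If $m>0$ and $y\le m$, then
\[
\sinh m-\sinh y\ge(m-y)\frac{\sinh m}{2m}.
\]
This is immediate for $-m\le y\le0$, and otherwise it follows from $\sinh y\le y\sinh(m)/m$. Since $\av{y}=0$, we have $\av{(m-y)^+}\ge m$, and therefore $\Delta\ge\sinh(m)/2$. The last inequality also holds for $m=0$. Consequently $\Phi-1\le\av{|\sinh y|}\le\Delta+\sinh m\le3\Delta$, which is \eqref{eq:median}.

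Let $\tau_n$ be the first time that $u_n>2\lambda_+$. Up to $\tau_n$, the $y_i$ are bounded uniformly in $n$ by \eqref{eq:bounded}. An arrival or a departure at pool $i$ then changes $n\Phi$ by
\[
\cosh(y_i\pm\beta)-\cosh y_i\mp\beta\av{\sinh y}+O(1/n).
\]
We will use the inequality $\cosh(y\pm\beta)-\cosh y\le\pm\beta\sinh y+\beta^2\cosh y$.

Consider the arrivals in a state that is not exceptional. The function $\cosh(y+\beta)-\cosh y$ is increasing, so its mean at the selected pool is at most its mean over the lower half of the empirical distribution of the $y_i$. On that half, $\sinh y$ has mean $\av{\sinh y}-\Delta$ and $\cosh y$ has mean at most $2\Phi$. Up to $O(1/n)$, the arrivals thus contribute at most $\lambda(t)(-\beta\Delta+2\beta^2\Phi)$ to the drift of $\Phi$.

Pool $i$ has departure rate $u_n+y_i/\beta$. Up to $O(1/n)$, the departures contribute at most
\[
-\av{y\sinh y}+\beta\av{y\cosh y}+\beta^2u_n\Phi\le-(\Phi-1)+\tfrac12+2\beta^2\lambda_+\Phi.
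\]
Here we used $\beta\le1/2$, $|y|\cosh y\le y\sinh y+1$ and $y\sinh y\ge2(\cosh y-1)$.

Let $\gamma=1+\beta\lambda_-/3$. The choice of $\beta$ ensures that $4\beta^2\lambda_+\le\gamma/2$. By \eqref{eq:median}, the drift of $\Phi$ before $\tau_n$ is at most
\[
-\gamma(\Phi-1)+\tfrac12+4\beta^2\lambda_+\Phi+O(1/n)\le\tfrac\gamma2(3-\Phi)+O(1/n),
\]
plus a bounded multiple of $\lambda(t)$ in exceptional states. Apply Dynkin's formula to $\e^{\gamma t/2}(\Phi-3)$, stopped at $\min\{T,\tau_n\}$. Using \eqref{eq:exceptional} and $P(\tau_n\le T)\to0$, we obtain
\[
\limsup_{n\to\infty}E[\Phi(T);\tau_n>T]\le3.
\]
By \eqref{eq:lln} and \eqref{eq:bounded}, the event $\{\tau_n\le T\}$ and the difference between $u_n$ and $u$ contribute nothing to the limiting variance. Since $\cosh y\ge1+y^2/2$, we conclude that $\V\le4/\beta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Write $x=\sum_{j\in\mathbb Z}x(j)2^j$ in binary, and likewise for $y$. Let $\sigma_j$, $j\in\mathbb Z$, be independent fair bits, and define
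\[
\Pi=\{(x,y):x(-1-j)+y(j)\equiv\sigma_j\ (\mathrm{mod}\ 2)\ \text{for all}\ j\in\mathbb Z\}.
\]
A dyadic rectangle of area one prescribes exactly one digit in each of these equations. Almost surely, every such rectangle therefore contains exactly one point of $\Pi$, and this point is uniformly distributed in it. It follows that the mean measure is Lebesgue measure. It also follows that $|D(J\times J')|\le2$ when $J$ is a dyadic interval and $J'$ is any bounded interval, because $J\times J'$ consists of whole dyadic rectangles of area one and at most two partial ones.

Now let $B=J\times J'$ have arbitrary sides $p,q>0$. Define $k_0=\floor{-\log_2q}$ and $k_1=\max\{k_0,\ceil{\log_2p}\}$, so that $k_1-k_0\le3L(pq)$. Let $\varphi_k$ be the function obtained by averaging $\mathbf 1_J$ over each dyadic interval of length $2^k$, and let $g_k=\varphi_k-\varphi_{k+1}$. For a function $g$, write
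\[
D[g]=\sum_{(x,y)\in\Pi}g(x)\mathbf 1_{J'}(y)-q\int_0^\infty g(x)\,dx.
\]
Then
\[
D(B)=D[\varphi_{k_1}]+\sum_{k=k_0}^{k_1-1}D[g_k]+D[\mathbf 1_J-\varphi_{k_0}].
\]
All the functions here are bounded by one in absolute value. The function $\varphi_{k_1}$ is a combination of the indicators of at most two dyadic intervals, and $g_k$ of at most four. Hence $|D[\varphi_{k_1}]|\le4$ and $|D[g_k]|\le8$. The function $\mathbf 1_J-\varphi_{k_0}$ has integral zero and is supported on two dyadic intervals of length $2^{k_0}$, while $J'$ is covered by two dyadic intervals of length $2^{-k_0}$. The last term thus involves at most four points. We conclude that $|D(B)|\le8+24L(pq)$.

Flipping the digit $x(k)$ of every point preserves the law of $\Pi$. It changes the sign of $D[g_k]$ and leaves $D[g_l]$ unchanged for $l>k$. The variables $D[g_k]$ are therefore orthogonal, and $E[D(B)^2]^{1/2}\le8+8\sqrt{3L(pq)}$. Both claims follow since $L\ge1$.
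\end{proof}

\section{Proof of the many-pool limit}
\label{app:limit}

\begin{proof}[Proof of Proposition \ref{prop:plans}]
Fix a profile and a time $T$. We only consider tasks and reservations that start in slots which meet $[0,T]$, and these slots lie in $[0,T+1]$. By (P4), each pool has at most $C_T$ such reservations, for some constant $C_T$. The constants in $O(\cdot)$ may depend on $T$, the band and the plan.

The estimate $\hat\lambda$ is a function of the task process alone. Conditionally on the tasks it is a fixed profile, and the reservations of the pools are independent copies of the plan for that profile. Let $Y_i(t)$ be the number of active reservations of pool $i$, and let $\hat u$, $\hat y$ and $\hat w$ be the functions $u$, $E[Y]$ and $w$ for the profile $\hat\lambda$. The hypotheses hold for all profiles, so they apply directly to $\hat\lambda$, and we need no continuity of the plan in the profile.

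\emph{Estimating the demand.} On each slot after the first, the expected absolute difference between $\hat\lambda$ and the average of $\lambda$ over the preceding slot is at most $\sqrt{\lambda_+/(n\delta)}$. These shifted averages converge to $\lambda$ in $L^1[0,T+1]$, as can be seen by approximating $\lambda$ with continuous functions. Hence
\[
\zeta_n=\int_0^{T+1}|\hat\lambda(t)-\lambda(t)|\,dt
\]
satisfies $E[\zeta_n]\to0$. Note that $\zeta_n$ is bounded and that $|\hat u-u|\le\zeta_n$ on $[0,T+1]$.

\emph{Filling the reservations.} For a cell $Q$, let $\nu(Q)$ and $\hat\nu(Q)$ be the integrals of $\lambda(a)\e^{-(d-a)}$ and $\hat\lambda(a)\e^{-(d-a)}$ over the pairs $a<d$ in the cell. If $Q$ consists of slots $j\le k$, then both are at most $\lambda_+\delta^2\e^{-(k-j-1)\delta}$. The square roots of these bounds sum to $O(1/\delta)$ over all cells.

The number of tasks in $Q$ is Poisson with mean $n\nu(Q)$. By (P2), the number of reservations in $Q$ has conditional mean at most $n\hat\nu(Q)$ and conditional variance at most $nC_T\hat\nu(Q)$. The number of reservations in $Q$ that are never filled is the positive part of the difference between the two counts. Since $\sum_Q|\hat\nu(Q)-\nu(Q)|\le\zeta_n$, the total number $U_n$ of such reservations satisfies
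\[
E[U_n]\le nE[\zeta_n]+O(\sqrt n/\delta)=o(n).
\]

\emph{Booked tasks.} By (P2), the number of reservations that start or end in a given slot has conditional mean at most $2n\lambda_+\delta$ and conditional variance $O(n\delta)$. There are $O(1/\delta)$ slots that meet $[0,T]$, so the maximum $S_n$ of these numbers has $E[S_n]\le2n\lambda_+\delta+O(\sqrt n)=o(n)$.

Let $X^{\mathrm b}_n(t,i)$ and $X^{\mathrm w}_n(t,i)$ count the booked tasks and the walk-ins in pool $i$. If a filled reservation neither starts nor ends in the slot that contains $t$, then it is active at $t$ exactly when its task is present. Therefore
\begin{equation}
\label{eq:booked}
\sum_i|X^{\mathrm b}_n(t,i)-Y_i(t)|\le U_n+S_n\quad\text{for all}\quad t\le T.
\end{equation}
At each slot endpoint, $n^{-1}\sum_iY_i-\hat y$ has conditional mean zero and variance $O(1/n)$. Its maximum modulus over the endpoints thus has expectation $O((n\delta)^{-1/2})$. Within a slot it changes by at most $S_n/n+2\lambda_+\delta$. Combining this with \eqref{eq:lln} and \eqref{eq:booked}, we find that
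\[
\varepsilon_n=\sup_{t\le T}\Big|\frac1n\sum_iX^{\mathrm w}_n(t,i)-\hat w(t)\Big|\quad\text{satisfies}\quad E[\varepsilon_n]\to0.
\]

\emph{Walk-ins.} Lemma \ref{lem:jsq} applies to the walk-ins, and $\hat w$ is nondecreasing by (P3). For all $t\le T$ and integers $k\ge0$, we get
\begin{equation}
\label{eq:walkins}
\frac1n\sum_i(X^{\mathrm w}_n(t,i)-k)^+\le(\hat w(t)-k)^++\varepsilon_n,\qquad\max_iX^{\mathrm w}_n(t,i)\le\hat w(t)+\varepsilon_n+1.
\end{equation}
With $k=\ceil{\hat w(t)}$, the average excess over $k$ is at most $\varepsilon_n$. With $k=\floor{\hat w(t)}$, the identity $(k-x)^+=(x-k)^+-(x-k)$ shows that the average deficit below $k$ is at most $2\varepsilon_n$. For fixed $t\le T$ we may thus write
\begin{equation}
\label{eq:decomposition}
X_n(t,i)=Y_i(t)+W_i+e_i,\qquad W_i\in\{\floor{\hat w(t)},\ceil{\hat w(t)}\},
\end{equation}
where the $e_i$ are integers and $E|e_I|\to0$. By Lemma \ref{lem:jsq}, $\max_i|e_i|\le O(1)+\sup_{s\le T}u_n(s)$. The square of this bound is uniformly integrable by \eqref{eq:lln}, so $E[e_I^2]\to0$ as well.

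\emph{Conclusion.} For (a), use \eqref{eq:decomposition} to write
\[
X_n(t,I)-u(t)=[Y_I(t)-\hat y(t)]+[W_I-\hat w(t)]+e_I+[\hat u(t)-u(t)].
\]
The four terms have $L^2$ norms at most $b$, $1$, $o(1)$ and $o(1)$.

For (b), let $t$ lie in the slot $(j\delta,(j+1)\delta]$. A booked task that is present at $t$ fills a reservation that was active at $j\delta$ or that starts in this slot. If $\delta\le\delta_0$, then (P4) gives
\[
X^{\mathrm b}_n(t,i)\le Y_i(j\delta)+100\le\hat y(t)+2\lambda_+\delta+b+100.
\]
Adding the second bound in \eqref{eq:walkins} yields $X_n(t,i)-u(t)\le b+101+2\lambda_+\delta+\varepsilon_n+\zeta_n$ for all $i$ and $t\le T$.

Under the hypotheses of (c), each number $Y_i(t)+W_i$ equals $\floor{\hat u(t)}$ or $\ceil{\hat u(t)}$. These numbers form a perfectly balanced state, whose mean converges to $u(t)$ by \eqref{eq:lln} and \eqref{eq:decomposition}. They differ from $X_n(t,i)$ for a vanishing fraction of the pools. Since $q^*(x,j)$ is continuous in $x$, we conclude that $q_n(t,j)\to q^*(u(t),j)$ in probability.
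\end{proof}

\end{appendices}

\end{document}
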